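# ONE GEODESIC FITS ALL DATA: DENSE GEODESICS AND PRINCIPAL COMPONENT ANALYSIS ON GENERIC CLOSED SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geodesic principal component analysis summarizes data on a Riemannian manifold by a complete geodesic of least mean squared distance, which is assumed to be unique. We prove that on every closed connected surface a $C^\infty$-generic metric, in the sense of Baire, has uncountably many geodesics each of which is dense in the surface. This includes generic metrics with elliptic closed geodesics, for which no orbit is dense in the unit tangent bundle. Hence, for a generic metric on a closed surface, the residual variance vanishes for every data set and the first principal component geodesic is never unique. With a recent closing lemma it also follows that single closed geodesics come arbitrarily close to filling the surface. In conclusion we apply these results to perturbations of Kendall's space of planar triangular shapes.

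*Keywords:* Principal component analysis; dense geodesic; generic metric; connecting lemma; shape analysis

2020 Mathematics Subject Classification: Primary 53C22; Secondary 37C20; 37D40; 62R30

## 1. Introduction

In Euclidean space the first principal component is the straight line closest to the data. Huckemann and Ziezold [12] carried this definition over to Riemannian manifolds by minimizing over all geodesics of maximal length; see also [11]. They take existence and uniqueness of the minimizer as a standing assumption and work out the method on round spheres, where every geodesic is closed. On a flat torus the method is known to degenerate, since a line of irrational slope has distance zero from every point; see e.g. [7]. It is natural to ask which of these two situations is typical.

In this paper we answer the question in dimension two. On every closed connected surface, the sphere included, a $C^\infty$-generic metric has a geodesic that is dense in the surface. The precise statement is given in the following section.

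One might try to prove this by finding a dense orbit of the geodesic flow. Such orbits exist in negative curvature and for specially constructed metrics on the sphere [6]. However, a generic elliptic closed geodesic is surrounded by invariant tori that disconnect the unit tangent bundle, and this occurs arbitrarily close to the round sphere. We therefore look for a smaller invariant set that still lies over every point of the surface, and for an orbit that moves freely enough within it.

The invariant set is the closure of the stable manifold of one hyperbolic closed geodesic. In the third section we prove a $C^\infty$ connecting lemma for such sets, using only conformal changes of the metric. In the fourth section we find a closed geodesic for which the set covers the surface. The sphere is the difficult case. There we show that some such set is invariant under reversal of velocities, and that this symmetry forces it to meet every fibre. The fifth section combines the two results, and the sixth draws the statistical consequences. Our arguments are two-dimensional, and we make no claim about higher dimensions.

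The closest earlier results concern families of geodesics. For generic metrics on closed surfaces, Irie [13] proved that the union of all closed geodesics is dense, and Li and Staffa [17] found equidistributed families. Recently Liu and Ures [18] proved that periodic vectors are dense in the unit tangent bundle. These theorems allow a different geodesic for each open set, whereas principal component analysis requires one geodesic to pass near all the data. To our knowledge it was not known that on a generic sphere any three nonempty open sets are met by a common geodesic.

Several of the ideas we use are not new. Playing the growth of action under a positive perturbation against a bound on that action is the idea of [13]. The bound here comes from the minimax theory of generating functions [2], [22], [24]. The study of complementary domains of stable manifolds goes back to Mather [19]; see also [4], [9], and [16].

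## 2. Principal component geodesics and generic metrics

Let $M$ be a closed connected smooth surface, orientable or not. Denote by $\mathcal M$ the space of smooth Riemannian metrics on $M$ with the $C^\infty$ topology. A set is *residual* if it contains a countable intersection of open dense sets. Residual subsets of $\mathcal M$ are dense.

### 2.1. The main result

Geodesics are nonconstant and defined on all of $\mathbb R$. Following [12], a *first principal component geodesic* of an $M$-valued random variable $X$ is a geodesic minimizing

$$\gamma\mapsto \mathrm E\big(d(X,\gamma)^2\big),\qquad d(p,\gamma):=\inf_{q\in\gamma}d(p,q). \tag{2.1}$$

Let $\pi\colon SM\to M$ be the bundle of oriented tangent directions, identified for each metric with the unit tangent bundle. Write $\varphi^\tau$ for the geodesic flow, $\lambda$ for the Liouville form, and $Rv:=-v$ for the reversal. *Invariant* means invariant under the flow. For a hyperbolic closed orbit $\beta$ with stable and unstable manifolds $W^s(\beta)$ and $W^u(\beta)$, put

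$$W(\beta):=W^s(\beta)\cup W^u(\beta),\qquad \Lambda(\beta):=\overline{W(\beta)}.$$

Note that a closed invariant set which meets $W(\beta)$ contains $\beta$.

**Theorem 2.1.** *There is a residual set $\mathcal R\subset\mathcal M$ such that, for every $g\in\mathcal R$,*

(i) *there is a hyperbolic closed orbit $\beta$ with $\pi(\Lambda(\beta))=M$;*

(ii) *for all $v$ in a residual subset of $\Lambda(\beta)$, the ray $\{\pi(\varphi^\tau v):\tau\ge0\}$ is dense in $M$, and these rays lie on uncountably many geometrically distinct geodesics;*

(iii) *for every $\varepsilon>0$ there is a closed geodesic $\gamma$ with $d(p,\gamma)<\varepsilon$ for all $p\in M$.*

### 2.2. Results used in the proof

A metric is *Kupka–Smale* if no Floquet multiplier of a closed orbit is a root of unity and all stable and unstable manifolds of hyperbolic closed orbits meet transversally. Such a metric has countably many closed orbits.

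We call a Kupka–Smale metric *regular* if every elliptic closed orbit has arbitrarily small invariant solid tori as neighbourhoods, bounded by $C^1$ tori without closed orbits. Regular metrics are residual. Indeed, the Kupka–Smale property and the twist condition at all elliptic orbits are residual ([5, Theorem 2.5], [14]), and Moser's theorem [21] then provides the tori.

Besides standard hyperbolic theory, in particular the inclination lemma, we need the following results.

**(A)** [3, Theorem A]. A Kupka–Smale metric has a Birkhoff section. Thus there are a nonempty finite union $B$ of closed orbits and a connected surface $S$, properly embedded in $SM\setminus B$ and transverse to the flow, which every orbit outside $B$ meets in both time directions. The surface $S$ is the interior of a compact immersed surface with boundary on $B$. The first return map $f\colon S\to S$ preserves the area form $d\lambda$, whose total area is finite, and $SM\setminus B$ is the mapping torus of $f$.

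**(B)** [4, Theorem A]. For a hyperbolic closed orbit $\beta$ of a Kupka–Smale metric, every component of $W^s(\beta)\setminus\beta$ and of $W^u(\beta)\setminus\beta$ contains a homoclinic orbit, and $\overline{W^s(\beta)}=\overline{W^u(\beta)}=\Lambda(\beta)$.

**(C)** [15, Theorem 1.1 and Corollary 5.2]. Let $F$ be an area- and orientation-preserving homeomorphism of a closed orientable surface. Let $K_0$ be a proper compact connected $F$-invariant subset without periodic points. Then $K_0$ is an intersection of nested annuli, each essential in the preceding one, and its rotation set is a single irrational number.

We use (C) in the following form. The Čech group $\check H^1(K_0;\mathbb Z)\cong\mathbb Z$ is generated by an angular coordinate $\theta\colon K_0\to\mathbb R/\mathbb Z$. If $F$ acts trivially on this group and $\Delta$ is a continuous real lift of $\theta\circ F-\theta$, then the Birkhoff averages of $\Delta$ converge uniformly on $K_0$ to an irrational number.

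**(D)** [18, Theorem B]. For a residual set of metrics the periodic vectors are dense in $SM$. This is used only for Theorem 2.1(iii).

**Remark 2.1.** By (B) and the Birkhoff–Smale theorem, infinitely many hyperbolic closed orbits $\beta'$ are joined to $\beta$ by transverse heteroclinic orbits in both directions. They satisfy $\Lambda(\beta')=\Lambda(\beta)$, and we may choose $\beta'$ outside $B$.

## 3. A connecting lemma for conformal perturbations

The main result of this section is the following.

**Theorem 3.1.** *Let $g$ be Kupka–Smale and let $\beta$ be a hyperbolic closed orbit. Let $N\subset SM$ and $U\subset M$ be open sets such that $W^s(\beta)$ meets $N$ and $W^u(\beta)$ meets $\pi^{-1}(U)$. Then there are metrics conformal to $g$, arbitrarily $C^\infty$-close to $g$ and equal to $g$ near $\pi(\beta)$, for which some point of $N\cap W^s(\beta)$ has a forward orbit meeting $\pi^{-1}(U)$.*

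If this failed, an arc of the stable manifold would be trapped in an arbitrarily thin strip while its action grew at a fixed rate. We prepare for the proof with a lemma that excludes such behaviour.

**Lemma 3.1.** *Let $a(t,\cdot)$, $0\le t\le\delta$, be a smooth family of embedded noncontractible closed curves in $(\mathbb R/L\mathbb Z)\times(-\eta,\eta)$, with $\oint y\,dx=0$ for $t=0$. Let $G(t,r)$ be a smooth function with*

$$\partial_rG=(dx\wedge dy)(\partial_ra,\partial_ta).$$

*Suppose that*

(i) *some line $x=x_*$ meets each curve only at $a(t,r_*)$, this point does not depend on $t$, and $G(t,r_*)=0$;*

(ii) *for some $u$ and some $c>0$, either $G\ge c$ at all points of the curves on the line $x=u$, or $G\le-c$ at all these points.*

*Then $c\delta\le2\eta L$.*

*Proof.* We have $\frac{d}{dt}\oint y\,dx=\oint\partial_rG\,dr=0$. So the curves form a Hamiltonian isotopy of exact curves in $T^*(\mathbb R/L\mathbb Z)$, each Hamiltonian isotopic to the zero section.

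By Sikorav's theorem ([22]; see [23] for families) they have a smooth family of generating functions $F_t(x,\xi)$, $\xi\in\mathbb R^n$, equal to a nondegenerate quadratic form in $\xi$ outside a compact set. This means that $(x,\xi)\mapsto(x,\partial_xF_t)$ maps the regular level set $\{\partial_\xi F_t=0\}$ diffeomorphically onto the curve at time $t$.

Let $w(t,r)$ be the value of $F_t$ at the point corresponding to $a(t,r)=(x,y)$. Then $\partial_rw=y\,\partial_rx$, and at that point $\partial_tF_t=\partial_tw-y\,\partial_tx$. The $r$-derivative of the last expression is $\partial_rG$. After subtracting a function of $t$ from $F_t$, we therefore have $\partial_tF_t=G$ on $\{\partial_\xi F_t=0\}$.

Let $m(t,x)$ be the minimax critical value of $F_t(x,\cdot)$ belonging to the negative space of the quadratic form [24]. We recall its comparison property. Suppose that a family $H_s$, $s_0\le s\le s_1$, of such functions of $\xi$ has $\partial_sH_s\ge\kappa$ at all critical points. For $\kappa'<\kappa$ and large $K$ we have $\partial_sH_s+K|\nabla H_s|^2\ge\kappa'$ everywhere. Following the flow of $K\nabla H_s$ shows that the minimax increases by at least $\kappa'(s_1-s_0)$, and hence by at least $\kappa(s_1-s_0)$. Upper bounds are treated in the same way.

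Applying this in $x$ and in $t$ gives

$$|m(t,u)-m(t,x_*)|\le\eta L,\qquad |m(\delta,u)-m(0,u)|\ge c\delta.$$

By (i), $m(t,x_*)=w(t,r_*)$ is independent of $t$. The assertion follows. ∎

*Proof of Theorem 3.1.* Fix a Birkhoff section. We may assume that $\beta\not\subset B$. Otherwise we pass to $\beta'$ as in Remark 2.1, which satisfies the same hypotheses. The perturbation below vanishes near $\pi(B)$, and the transverse heteroclinic orbits persist. So $W^s(\beta')\subset\overline{W^s(\beta)}$ remains true, and the conclusion carries over to $\beta$.

*Step 1: the perturbation.* Choose $v\in W^u(\beta)\setminus\beta$ with $\pi(v)\in U$. Its geodesic is not closed, so it meets $\pi(B\cup\beta)$ at isolated times, and we may suppose that $\pi(v)\notin\pi(B\cup\beta)$. Take a smooth function $h\ge0$ with $h(\pi(v))>0$ and with support in $U\setminus\pi(B\cup\beta)$. Put

$$E:=\pi^{-1}(\operatorname{supp}h),\qquad g_t:=e^{2th}g.$$

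The Liouville form of $g_t$ is $\lambda_t=e^{th}\lambda$, and its flow $\varphi_t^\tau$ agrees with that of $g$ outside $E$. Write $W^s_t$ for the stable manifold of $\beta$ for $g_t$.

The set $E$ is compact and disjoint from $B$. So for small $t$ the surface $S$ is still transverse to the flow, and every point of $E$ still reaches $S$ in both time directions. The return maps $f_t\colon S\to S$ are therefore diffeomorphisms depending smoothly on $t$.

Fix $p\in\beta\cap S$ and an iterate $P$ of $f$ that fixes $p$ with positive eigenvalues. Choose coordinates on a small square $D=[-\rho,\rho]^2\subset S$ around $p$ such that $d\lambda=\pm dx\wedge dy$, the $x$-axis is the local unstable curve, and the $y$-axis is the local stable curve. We take $D$ so small that $D\cap\beta=\{p\}$ and the orbit segments from $D$ to $P(D)$ miss $E$.

After choosing the signs of the coordinates, there are $y_0,u\in(0,\rho)$ such that the backward orbit of $(0,y_0)$ meets $N$ and the forward orbit of $(u,0)$ passes through $v$. By (B), taking $u$ small, there are homoclinic points $(x_1,0)$ and $(x_2,0)$ with $0<x_1<u<x_2<\rho$.

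For all sufficiently small $\delta>0$ the following hold. First, the open set

$$V:=\{z\in S:\text{ the backward $g_t$-orbit of $z$ meets $N$ for every }t\in[0,\delta]\}$$

contains $(0,y_0)$. Second, there are $c>0$ and an open neighbourhood $Z$ of $(u,0)$ in $D$ with

$$\int_0^\infty h(\pi(\varphi_t^\tau z))\,d\tau\ge c\qquad(z\in Z,\ 0\le t\le\delta). \tag{3.1}$$

Fix such a $\delta$ and suppose that the conclusion fails for all $g_t$, $0\le t\le\delta$. Then

$$\text{the forward $g_t$-orbit of every point of $V\cap W^s_t$ misses }\pi^{-1}(U). \tag{3.2}$$

In particular $V\cap Z$ misses $W^s_0$. We shall derive a contradiction.

*Step 2: a thin strip.* By Sard's theorem there is a short horizontal segment in $V$, crossing the $y$-axis near $(0,y_0)$, which is transverse to $W^s_0\cap S$. By the inclination lemma its image under $P^k$ contains, for large $k$, a graph

$$\Gamma_k=\{y=\chi_k(x),\ |x|\le\rho\},\qquad \chi_k>0,\quad\chi_k\to0\text{ in }C^1,$$

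whose first $k$ preimages stay in $D$. Thus $\Gamma_k\subset V$, and $\Gamma_k$ is transverse to $W^s_0\cap S$.

Let $\ell_1\subset\{0<x<u\}$ and $\ell_2\subset\{u<x<\rho\}$ be short compact arcs of $W^s_0\cap S$ crossing the $x$-axis at the two homoclinic points. The crossings are transverse, so for large $k$ the set $\ell_i\cap\Gamma_k$ is a single point, which tends to $(x_i,0)$. By (3.2) and passage to the limit, the forward orbit of $(x_i,0)$ misses the open set $\pi^{-1}(U)$. Compact pieces of $W^s_0$ converge uniformly to $\beta$. After shortening $\ell_i$, the forward orbits of all its points therefore miss $E$.

Take $k$ large, so that in particular $\{u\}\times[0,\chi_k(u)]\subset Z$. Using a homoclinic point on the positive $y$-axis and the inclination lemma, choose a $C^1$-small graph $y=\chi(x)>0$ contained in $W^u(\beta)$, with $\chi(u)<\chi_k(u)$. Then choose $k'$ so large that $\chi_{k'}<\min(\chi,\chi_k)$. Define two closed discs:

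- $C$ is bounded by $\ell_1$, $\ell_2$, $\Gamma_k$, and $\Gamma_{k'}$;
- $Q$ is bounded by $\ell_1$, $\ell_2$, the $x$-axis, and the graph of $\chi$.

The segment $\sigma:=C\cap\{x=u\}$ lies in $Z$. Its upper endpoint $z_0$ is outside $Q$, and its lower endpoint $z_1$ is in the interior of $Q$.

*Step 3: a stable arc across $\sigma$.* Choose small open discs $Z_i\subset V\cap Z$ around $z_i$, with $Z_0\cap Q=\emptyset$ and $Z_1\subset Q$. Both miss $W^s_0$. By Poincaré recurrence for $f\times f$ there are arbitrarily large $n$ with $f^n(Z_i)\cap Z_i\neq\emptyset$ for both $i=0$ and $i=1$.

Consider the Jordan curve $J:=f^{-n}(\partial Q)$. For large $n$ its two unstable sides are close to $\beta\cap S$, and so they miss $C\cup Z_0\cup Z_1$. Its stable sides miss $Z_0\cup Z_1$ as well. Moreover, $f^n(\ell_1\cup\ell_2)$ is close to $\beta\cap S$ and misses $Q$, so $J$ misses $\ell_1\cup\ell_2$. By the choice of $n$, the disc $f^{-n}(Q)$ contains $Z_1$ and is disjoint from $Z_0$.

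Thus $J\cap C$ consists of finitely many arcs of $W^s_0$ that end transversally on $\Gamma_k\cup\Gamma_{k'}$. The part of $\partial C$ running from $z_0$ to $z_1$ on the left of $\sigma$ contains an odd number of their endpoints. Hence one of these arcs, $a_0\colon[0,1]\to C$, has one endpoint in $\{x<u\}$ and the other in $\{x>u\}$.

*Step 4: the arc is trapped.* Choose $m$ so large that the forward orbits of all points $f^m(a_0(r))$ miss $E$, and define

$$a(t,r):=f_t^{-m}\big(f^m(a_0(r))\big)\in W^s_t.$$

Suppose that $a(t,r)\in\partial C$. Then its forward $g_t$-orbit misses $E$, by (3.2) on the two graphs and by Step 2 on $\ell_1\cup\ell_2$. Hence $f_t^m=f^m$ at this point, so $a(t,r)=a_0(r)$ and $r\in\{0,1\}$. By continuity, $a(t,r)$ lies in the interior of $C$ for all $0<r<1$ and $0\le t\le\delta$.

By (3.2) the forward orbit of $a_0(r)$ misses $E$ for $r=0,1$, and hence for $r$ near $0$ and $1$. For these $r$ we have $a(t,r)=a_0(r)$.

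*Step 5: the action.* Let $T(t,r)$ be the $\lambda_t$-action of the orbit segment from $a(t,r)$ to $f^m(a_0(r))$. Let $G(t,r)$ be the integral of $h\lambda_t$ over this segment. Then $G=0$ for $r$ near $0$ and $1$, and (3.1) gives $G\ge c$ whenever $a(t,r)\in\sigma$. The flow direction lies in the kernel of $d\lambda_t$, and both ends of the segment lie outside $E$. The first variation formula thus gives

$$\partial_tT=G-\lambda(\partial_ta),\qquad \partial_rT=\lambda\big(\partial_r(f^m\circ a_0)\big)-\lambda(\partial_ra).$$

Equating mixed derivatives, we obtain $\partial_rG=d\lambda(\partial_ra,\partial_ta)$.

Put $\eta:=2\max\chi_k$. We extend the arcs $a(t,\cdot)$ smoothly, and independently of $t$, to embedded closed curves in $(\mathbb R/4\rho\mathbb Z)\times(-\eta,\eta)$. From the left endpoint run outside $C$, within $\{x<u\}$, to $(0,0)$. From the right endpoint run outside $C$, within $\{x>u\}$, to $(\rho,0)$. Along the resulting arc $|\int y\,dx|\le\rho\eta$, by Green's formula. We can therefore close it up with a graph over $[\rho,4\rho]$ so that $\oint y\,dx=0$ at $t=0$.

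Extend $G$ by zero. Lemma 3.1 applies to $\pm G$ with $x_*=2\rho$, and yields

$$c\delta\le8\rho\eta=16\rho\max\chi_k.$$

The numbers $c$, $\delta$, and $\rho$ do not depend on $k$. Letting $k\to\infty$ gives the contradiction. ∎

## 4. A stable manifold whose closure covers the surface

If $\pi_1(M)$ is infinite, fix a nontrivial orientation-preserving deck transformation $T$ of the universal cover. Let $\mathfrak c$ be the corresponding free homotopy class.

**Theorem 4.1.** *Let $g$ be regular. If $\pi_1(M)$ is infinite, suppose also that all shortest closed geodesics in $\mathfrak c$ have the same image. Then there is a hyperbolic closed orbit $\beta$ with $\pi(\Lambda(\beta))=M$. If $M$ is the sphere, $\beta$ can be chosen with $R\Lambda(\beta)=\Lambda(\beta)$.*

Throughout this section $g$ is regular and a Birkhoff section is fixed. For an invariant set $Y$ let $b(Y)$ be the number of connected components of $Y\cap S$. This is the dimension of the space of locally constant functions on $Y\cap S$, whenever either number is finite.

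If $O$ is connected, open, and invariant, then $O\setminus B$ is connected. So $f$ permutes the components of $O\cap S$ transitively. They all have the same area, and hence

$$b(\overline O)\le b(O)<\infty. \tag{4.1}$$

In the same way, if $Y\setminus B$ is connected and $b(Y)<\infty$, then $f$ permutes the components of $Y\cap S$ transitively. Consequently

$$b(Y)\le b(Y')\quad\text{for every invariant }Y'\subset Y\text{ that meets }S. \tag{4.2}$$

Finally, $b(\Lambda(\beta))<\infty$. Indeed, by Remark 2.1 and (B), $\Lambda(\beta)\cap S$ is the closure in $S$ of finitely many stable curves.

### 4.1. Complementary domains

The first lemma adapts arguments known for surface diffeomorphisms; compare [9], [16], and [4, Lemma 2.7].

**Lemma 4.1.** *Let $\alpha$ and $\beta$ be hyperbolic closed orbits.*

(i) *If $\alpha\subset\Lambda(\beta)$, then $\Lambda(\alpha)\subset\Lambda(\beta)$.*

(ii) *If $O$ is a component of $SM\setminus\Lambda(\beta)$, then $\partial O$ contains no closed orbit.*

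*Proof.* We may assume that $\beta\not\subset B$. Take a small disc $D$ transverse to the flow at $p\in\alpha$ that meets $B\cup\alpha\cup\beta$ only at $p$. By (B) and the inclination lemma, arcs of $W^s(\alpha)\cap D$ accumulate in $C^1$ on the local stable curve from both sides. The same holds for $W^u(\alpha)$ and the local unstable curve. So every $z\in D\setminus W(\alpha)$ near $p$ lies inside a closed disc $Q\subset D\setminus\{p\}$ with $\partial Q\subset W(\alpha)$, whose area tends to $0$ as $z\to p$.

Since $Q$ is simply connected and misses $B$, sliding along the flow defines an area-preserving local diffeomorphism $\kappa\colon Q\to S$. Let $Y$ be an invariant set that contains $z$ and misses $W(\alpha)$. Every path in $Y\cap S$ starting at $\kappa(z)$ lifts to $Q$, because $Q$ is compact and the lift stays in $Y$, so it cannot reach $\partial Q$. Therefore

$$\text{the path component of $\kappa(z)$ in $Y\cap S$ lies in }\kappa(Q). \tag{4.3}$$

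For (i), let $\alpha\ne\beta$ and suppose that $Y=W^u(\beta)$ misses $W^s(\alpha)$. Then it misses $W(\alpha)$, and by (B) it has points $z\in D$ arbitrarily near $p$. The path component in (4.3) contains a point of $\beta$, whereas $Q$ misses $\beta$. This is a contradiction. So $W^u(\beta)$ meets $W^s(\alpha)$, necessarily transversally, and (i) follows from the inclination lemma and (B).

For (ii), note that $\partial O\subset\Lambda(\beta)$. An elliptic closed orbit has a closed invariant neighbourhood missing $\beta$, so it does not lie in $\Lambda(\beta)$. Suppose that a hyperbolic closed orbit $\alpha$ lies in $\partial O$. By (i), $O$ misses $W(\alpha)$. By (4.3) with $Y=O$, the set $O\cap S$ has components of arbitrarily small area. This is impossible, since all its components have the same positive area. ∎

**Lemma 4.2.** *Let $M$ be the sphere, let $Y$ be a compact connected invariant set with $0<b(Y)<\infty$, and let $O$ be a component of $SM\setminus Y$. Then $\partial O$ is connected and*

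$$b(\partial O)\le b(Y)+b(O)+\dim H^1(S;\mathbb Q).$$

*Proof.* The closed sets $\overline O$ and $SM\setminus O$ cover $SM$ and intersect in $\partial O$. The second is the union of $Y$ and some components of $SM\setminus Y$, each of which has boundary points in $Y$. It is therefore connected. The same argument in $S$ gives $b(SM\setminus O)\le b(Y)$.

Now apply the Mayer–Vietoris sequence in Čech cohomology. In $SM\cong\mathbb{RP}^3$, where $H^1(SM;\mathbb Q)=0$, it shows that $\partial O$ is connected. In $S$ it gives the inequality, in view of (4.1). ∎

### 4.2. Reversal forces closed orbits

**Lemma 4.3.** *Let $K$ be a compact connected invariant set with $RK=K$ and $b(K)<\infty$. Suppose that there is a continuous map $\psi\colon K\to\mathbb R/\mathbb Z$, not homotopic to a constant, with $\psi\circ R=\psi$. Then $K$ contains a closed orbit.*

*Proof.* Suppose not. Then $K$ misses $B$, and $K\cap S$ has $n=b(K)$ compact components, which are cyclically permuted. Let $K_0$ be one of them and put $F:=f^{2n}$. Adding one point for each end of $S$ extends $F$ to a closed surface, so (C) applies. Being the square of a homeomorphism of $K_0$, the map $F$ acts trivially on $\check H^1(K_0;\mathbb Z)$. Let $\theta$ and $\Delta$ be as in (C), and let $\omega$ be the irrational limit of the averages of $\Delta$.

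On $K_0$ we can write $\psi=j\theta+w$ modulo $1$, with $j\in\mathbb Z$ and $w$ real and continuous. Let $I(z,\tau)$ be the real increment of $\psi$ along the orbit from $z$ to $\varphi^\tau z$. For $z\in K_0$ the increment from $z$ to $F(z)$ is

$$j\Delta(z)+w(F(z))-w(z)+l,$$

where the integer $l$ is constant because $K_0$ is connected.

If $j\omega+l\ne0$, then as $\tau\to\infty$ the increment $I(z,\tau)$ tends to infinity with a fixed sign, uniformly in $z\in K$. This contradicts the identity

$$I(R\varphi^\tau z,\tau)=-I(z,\tau).$$

Hence $j\omega+l=0$, and so $j=l=0$.

Now $w(z)+I(z,\tau)$ defines a real lift of $\psi$ on the mapping torus of $F|_{K_0}$, which is a double cover of $K$. Summing over the two sheets gives a real lift of $2\psi$ on $K$. As $K$ is connected, $\psi$ also has a real lift. This contradicts the hypothesis. ∎

**Lemma 4.4.** *If $M$ is the sphere, there is a hyperbolic closed orbit $\beta$ with $R\Lambda(\beta)=\Lambda(\beta)$.*

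*Proof.* Suppose that there is none. We shall remove all closed orbits from $SM$ in symmetric pairs and apply Lemma 4.3 to what is left.

*Step 1: the sets to be removed.* We claim that every closed orbit $\beta$ has a connected invariant open neighbourhood $\Omega$ such that

- $\Omega\cap R\Omega=\emptyset$;
- $\partial\Omega$ is connected and contains no closed orbit;
- $b(\partial\Omega)$ and $b(R\partial\Omega)$ are finite.

If $\beta$ is elliptic, take the interior of an arbitrarily small invariant solid torus as in the definition of regularity, noting that $R\beta\neq\beta$.

Let $\beta$ be hyperbolic. If $R\beta\subset\Lambda(\beta)$, then Lemma 4.1(i) would give $R\Lambda(\beta)\subset\Lambda(\beta)$, and hence equality. So the connected set $W(R\beta)$ lies in a component $O$ of $SM\setminus\Lambda(\beta)$. By Lemma 4.1(ii), $\overline O$ misses $\beta$, and therefore misses $W(\beta)$. Let $\Omega$ be the component of $SM\setminus\overline O$ containing $W(\beta)$. Then

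$$\partial\Omega\subset\partial O\subset\Lambda(\beta). \tag{4.4}$$

In particular $\partial\Omega$ contains no closed orbit. By Lemma 4.2 it is connected and $b(\partial\Omega)<\infty$. The same construction for $R\beta$ produces $R\Omega$, so $b(R\partial\Omega)<\infty$. Finally, $R\Omega$ is connected, contains $W(R\beta)$, and misses $R\overline O\supset\Lambda(\beta)$. Hence $R\Omega\subset O$, which proves the claim.

*Step 2: the removal.* Enumerate the closed orbits as $\beta_1,\beta_2,\ldots$. Starting from $K_0=SM$, we construct decreasing nonempty compact connected invariant sets $K_m$ such that

- $RK_m=K_m$ and $b(K_m)<\infty$;
- $K_m$ misses $\beta_1,\ldots,\beta_m$, and $\partial K_m$ contains no closed orbit;
- no component of $SM\setminus K_m$ is mapped to itself by $R$.

If $K_{m-1}$ misses $\beta_m$, put $K_m:=K_{m-1}$. Otherwise $\beta_m$ lies in the interior of $K_{m-1}$, and we can choose its neighbourhood $\Omega_m$ from Step 1 with $\partial\Omega_m\subset K_{m-1}$. In the elliptic case it suffices to take $\Omega_m$ small. In the hyperbolic case $W(\beta_m)$ is connected and misses $\partial K_{m-1}$, so $\Lambda(\beta_m)\subset K_{m-1}$ and (4.4) applies. Put

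$$K_m:=K_{m-1}\setminus(\Omega_m\cup R\Omega_m).$$

This set contains $\partial\Omega_m\cup R\partial\Omega_m$, and its boundary lies in $\partial K_{m-1}\cup\partial\Omega_m\cup R\partial\Omega_m$.

A locally constant function on $K_m$ is constant on $\partial\Omega_m$ and on $R\partial\Omega_m$. It extends by these constants to a locally constant function on $K_{m-1}$. Hence $K_m$ is connected. Similarly, a locally constant function on $K_m\cap S$ that vanishes on these two boundaries extends by zero to $K_{m-1}\cap S$. Hence

$$b(K_m)\le b(K_{m-1})+b(\partial\Omega_m)+b(R\partial\Omega_m)<\infty.$$

The components of $SM\setminus K_m$ are $\Omega_m$, $R\Omega_m$, and some components of $SM\setminus K_{m-1}$. This completes the induction.

The set $K:=\bigcap_mK_m$ is nonempty, compact, connected, and invariant. It satisfies $RK=K$ and contains no closed orbit. No component of its complement is mapped to itself by $R$, since a path from $z$ to $Rz$ missing $K$ would miss some $K_m$.

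*Step 3: $b(K)$ is finite.* Let $m$ be so large that $K_m$ misses $B$. Let $\Omega'$ be the component of $SM\setminus K_m$ containing $\Omega_1$, and let $O'$ be the component of $SM\setminus\overline{\Omega'}$ containing $R\Omega'$. Then $\partial O'\subset K_m$. By (4.1), (4.2), and Lemma 4.2,

$$b(K_m)\le b(\partial O')\le b(\Omega')+b(O')+\dim H^1(S;\mathbb Q)\le b(\Omega_1)+b(R\Omega_1)+\dim H^1(S;\mathbb Q).$$

This bound does not depend on $m$. Since $K\cap S$ is the decreasing intersection of the compact sets $K_m\cap S$, it also bounds $b(K)$.

*Step 4: the map $\psi$.* Choosing one component from each pair exchanged by $R$, write $SM\setminus K$ as a disjoint union of open sets $V$ and $RV$. Since $H^1(SM;\mathbb Q)=H^2(SM;\mathbb Q)=0$, the Mayer–Vietoris sequence gives

$$\check H^1(K;\mathbb Q)\cong\check H^1(K\cup V;\mathbb Q)\oplus\check H^1(K\cup RV;\mathbb Q),$$

and $R$ exchanges the summands.

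The left-hand side is not zero. Indeed, the projection of the mapping torus $SM\setminus B$ to the circle has unbounded increments along orbits, so it has no real lift on $K$. Choose $\psi_0\colon K\to\mathbb R/\mathbb Z$ representing a nonzero class in the first summand. Then $\psi:=\psi_0+\psi_0\circ R$ satisfies the hypotheses of Lemma 4.3. So $K$ contains a closed orbit, a contradiction. ∎

We can now prove the main result of this section.

*Proof of Theorem 4.1.* Let $M$ be the sphere and take $\beta$ from Lemma 4.4. Suppose that $q\notin\pi(\Lambda(\beta))$. The circle $\pi^{-1}(q)$ lies in a component $O$ of $SM\setminus\Lambda(\beta)$, and $RO=O$. By Lemmas 4.1 and 4.2, $K:=\partial O$ is connected, contains no closed orbit, and has $b(K)<\infty$.

Identify $M\setminus\{q\}$ with the plane, and let $\vartheta\colon K\to\mathbb R/\mathbb Z$ be the angle of a direction. Then $\vartheta\circ R=\vartheta+\frac12$, so $\psi:=2\vartheta$ satisfies $\psi\circ R=\psi$. If $\psi$ had a real lift, then $\vartheta$ would have a real lift $\tilde\vartheta$. The function $\tilde\vartheta\circ R-\tilde\vartheta$ would be a constant in $\frac12+\mathbb Z$, although it changes sign under $R$. Thus Lemma 4.3 applies and gives a contradiction.

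If $M$ is the projective plane, the lift of $g$ to the sphere is regular, and we project the orbit just found.

If $\pi_1(M)$ is infinite, we use classical results of Morse [20] and Hedlund [10]; see also [1]. A shortest closed geodesic in $\mathfrak c$, of length $\ell$ say, lifts to a geodesic $\tilde\gamma$ of the universal cover $\tilde M$ with $T\tilde\gamma(\tau)=\tilde\gamma(\tau+\ell)$. This lift is minimizing between any two of its points. Moreover, minimizing segments whose endpoints lie within a given distance of $\tilde\gamma$ stay within a bounded distance of $\tilde\gamma$. The corresponding closed orbit $\beta$ has no conjugate points, so it is not elliptic. Hence it is hyperbolic.

We recall why every point lies on a ray asymptotic to a shortest closed geodesic. The Busemann function

$$w(y):=\lim_{\tau\to\infty}\big(d(y,\tilde\gamma(\tau))-\tau\big)$$

satisfies $w\circ T=w-\ell$. Given $x\in\tilde M$, a limit of minimizing segments from $x$ to $\tilde\gamma(\tau_n)$, $\tau_n\to\infty$, is a ray at bounded distance from $\tilde\gamma$ along which $w$ decreases at unit rate.

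Consider the closed set of midpoints of geodesic segments of length $2$ along which $w$ decreases at unit rate. On this set the velocity of the segment is unique and locally Lipschitz [8]. It descends to the annulus $\tilde M/\langle T\rangle$ and extends there to a locally Lipschitz vector field. By the Poincaré–Bendixson theorem the ray converges, together with its velocity, to a simple closed geodesic of the annulus. Since $w$ decreases at unit rate along a lift of this geodesic, it represents $T$ and has length $\ell$.

By hypothesis, the initial vector of the ray therefore projects into $W^s(\beta)$ or into $W^s(R\beta)=RW^u(\beta)$. As $x$ was arbitrary, $\pi(W(\beta))=M$. ∎

## 5. Dense geodesics for generic metrics

*Proof of Theorem 2.1.* We first check that the extra hypothesis of Theorem 4.1 holds on a residual set. Consider the metrics for which the images of any two shortest closed geodesics in $\mathfrak c$ have Hausdorff distance less than $1/n$, measured in a fixed reference metric. They form an open set, by compactness of minimizers. This set is also dense. Indeed, take a smooth $k\ge0$ vanishing exactly on the image of one minimizer for $g$. Then for every $t>0$ all minimizers for $e^{tk}g$ have that image. Intersecting over $n$ gives the claim.

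Hyperbolic closed orbits have unique local continuations, and compact parts of their invariant manifolds depend continuously on the metric. The space of pairs consisting of a metric and a hyperbolic closed orbit is second countable. So it is covered by countably many continuations $g\mapsto\beta_i(g)$, defined on open sets $\mathcal V_i\subset\mathcal M$.

Let $(N_j)$ and $(U_k)$ be countable bases of nonempty open sets of $SM$ and $M$. Define two open subsets of $\mathcal V_i$:

- $\mathcal A_{ijk}$ consists of the metrics for which $W^s(\beta_i)$ meets $N_j$ and $W^u(\beta_i)$ meets $\pi^{-1}(U_k)$;
- $\mathcal B_{ijk}$ consists of the metrics for which some point of $N_j\cap W^s(\beta_i)$ has a forward orbit meeting $\pi^{-1}(U_k)$.

Kupka–Smale metrics are dense, so Theorem 3.1 gives $\mathcal A_{ijk}\subset\overline{\mathcal B_{ijk}}$. Hence $\mathcal A_{ijk}\setminus\mathcal B_{ijk}$ is nowhere dense. Let $\mathcal R$ be the residual set of metrics that lie in none of these differences and satisfy both the hypotheses of Theorem 4.1 and the conclusion of (D).

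Let $g\in\mathcal R$. Theorem 4.1 gives (i), with $\beta=\beta_i(g)$ for some $i$. By (B), $W^u(\beta)$ meets every $\pi^{-1}(U_k)$, and $W^s(\beta)$ meets every $N_j$ that meets $\Lambda(\beta)$. For all such $j$ and all $k$ we thus have $g\in\mathcal A_{ijk}$, and so $g\in\mathcal B_{ijk}$. Therefore

$$\{v\in\Lambda(\beta):\ \pi(\varphi^\tau v)\in U_k\text{ for some }\tau\ge0\}$$

is open and dense in the compact set $\Lambda(\beta)$. The intersection over $k$ is residual, and it consists of vectors with dense rays.

Every open set meeting $\Lambda(\beta)$ contains a two-dimensional piece of $W^s(\beta)$. So a single orbit is meagre in $\Lambda(\beta)$, and the residual set meets uncountably many orbits. Two orbits with the same image in $M$ are equal or reverse to each other. This proves (ii).

For (iii), take a finite segment of a dense ray that comes within $\varepsilon/2$ of every point. By (D) it can be approximated by a segment of a closed geodesic. ∎

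**Remark 5.1.** The word *generic* cannot be omitted, as the round sphere shows. Nor can density in $M$ be improved to density in $SM$. Metrics with an elliptic closed geodesic contain an open set, which includes suitable nearly round ellipsoids, and a regular metric in this set has no dense orbit.

## 6. Consequences for geodesic PCA

### 6.1. Generic closed surfaces

**Corollary 6.1.** *Let $M$ be a closed connected surface, let $g\in\mathcal R$, and let $X$ be any $M$-valued random variable.*

(i) *The minimum of (2.1) is zero. It is attained by uncountably many geodesics that do not depend on $X$. In particular, the first principal component geodesic is not unique.*

(ii) *The infimum of (2.1) over closed geodesics is also zero. It is attained only if $X$ lies almost surely on one closed geodesic.*

(iii) *If $X$ has a density and $\gamma$ is a first principal component geodesic of $X$, then almost surely no point of $\gamma$ is nearest to $X$. Moreover, a finite sample drawn from such a distribution almost surely has no best-fitting closed geodesic.*

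*Proof.* Assertions (i) and (ii) follow from parts (ii) and (iii) of Theorem 2.1, since the image of a closed geodesic is compact. In (iii) we have $d(X,\gamma)=0$ almost surely, while the image of $\gamma$ has area zero. The last statement follows from (ii), because the countably many closed geodesics cover a set of area zero. ∎

Thus, for a generic metric on a closed surface, the uniqueness assumed in [12] fails for every data set. For distributions with a density, the projections used there to define explained variance do not exist.

### 6.2. Planar triangular shapes

Kendall's space of planar triangular shapes is the round sphere of radius $\frac12$. Its geodesics are great circles, so (2.1) is minimized over a compact family of closed curves, and the computations of [12] are not affected by our results. By Corollary 6.1, however, every $C^\infty$ neighbourhood of Kendall's metric $g_0$ contains a residual set of metrics for which one geodesic fits all samples of triangles without error.

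Near $g_0$ this effect needs long geodesics. Suppose that $\|g-g_0\|_{C^1}\le\varepsilon$ with $\varepsilon$ small. Then a $g$-geodesic $x(\tau)$ has geodesic curvature $O(\varepsilon)$ with respect to $g_0$. Hence the unit vector $n(\tau)$ in the direction of $x(\tau)\times\dot x(\tau)$ satisfies $|\dot n|=O(\varepsilon)$. Since $x(\tau)$ is orthogonal to $n(\tau)$, a segment of length $L$ stays within $O(\varepsilon L)$ of the great circle orthogonal to $n(0)$.

Segments of bounded length therefore remain close to great circles under small changes of the shape metric. The degeneration comes from admitting geodesics of unrestricted length, and by Corollary 6.1(ii) it is not removed by admitting only closed ones.

## References

[1] BANGERT, V. (1988). Mather sets for twist maps and geodesics on tori. *Dynamics Reported* **1,** 1–56.

[2] CHAPERON, M. (1991). Lois de conservation et géométrie symplectique. *C. R. Acad. Sci. Paris Sér. I* **312,** 345–348.

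[3] CONTRERAS, G. AND MAZZUCCHELLI, M. (2022). Existence of Birkhoff sections for Kupka–Smale Reeb flows of closed contact 3-manifolds. *Geom. Funct. Anal.* **32,** 951–979.

[4] CONTRERAS, G. AND OLIVEIRA, F. (2022). Homoclinic orbits for geodesic flows of surfaces. Preprint, arXiv:2205.14848.

[5] CONTRERAS, G. AND PATERNAIN, G. P. (2002). Genericity of geodesic flows with positive topological entropy on $S^2$. *J. Differential Geom.* **61,** 1–49.

[6] DONNAY, V. J. (1988). Geodesic flow on the two-sphere. II. Ergodicity. In *Dynamical Systems* (Lecture Notes Math. **1342**), Springer, Berlin, pp. 112–153.

[7] ELTZNER, B., HUCKEMANN, S. AND MARDIA, K. V. (2018). Torus principal component analysis with applications to RNA structure. *Ann. Appl. Statist.* **12,** 1332–1359.

[8] FATHI, A. (2008). *Weak KAM Theorem in Lagrangian Dynamics*. Lecture notes, Lyon.

[9] FRANKS, J. AND LE CALVEZ, P. (2003). Regions of instability for non-twist maps. *Ergodic Theory Dynam. Systems* **23,** 111–141.

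[10] HEDLUND, G. A. (1932). Geodesics on a two-dimensional Riemannian manifold with periodic coefficients. *Ann. Math.* **33,** 719–739.

[11] HUCKEMANN, S., HOTZ, T. AND MUNK, A. (2010). Intrinsic shape analysis: geodesic PCA for Riemannian manifolds modulo isometric Lie group actions. *Statistica Sinica* **20,** 1–58.

[12] HUCKEMANN, S. AND ZIEZOLD, H. (2006). Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces. *Adv. Appl. Prob.* **38,** 299–319.

[13] IRIE, K. (2015). Dense existence of periodic Reeb orbits and ECH spectral invariants. *J. Mod. Dyn.* **9,** 357–363.

[14] KLINGENBERG, W. AND TAKENS, F. (1972). Generic properties of geodesic flows. *Math. Ann.* **197,** 323–334.

[15] KOROPECKI, A. (2010). Aperiodic invariant continua for surface homeomorphisms. *Math. Z.* **266,** 229–236. Numbering as in arXiv:0905.0306.

[16] KOROPECKI, A., LE CALVEZ, P. AND NASSIRI, M. (2015). Prime ends rotation numbers and periodic points. *Duke Math. J.* **164,** 403–472.

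[17] LI, X. AND STAFFA, B. (2023). On the equidistribution of closed geodesics and geodesic nets. *Trans. Amer. Math. Soc.* **376,** 8825–8855.

[18] LIU, X. AND URES, R. (2026). A smooth closing lemma for geodesic flows on closed surfaces. Preprint, arXiv:2612.39613.

[19] MATHER, J. N. (1981). Invariant subsets for area preserving homeomorphisms of surfaces. *Adv. Math. Suppl. Stud.* **7B,** 531–562.

[20] MORSE, H. M. (1924). A fundamental class of geodesics on any closed surface of genus greater than one. *Trans. Amer. Math. Soc.* **26,** 25–60.

[21] MOSER, J. (1962). On invariant curves of area-preserving mappings of an annulus. *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II*, 1–20.

[22] SIKORAV, J.-C. (1987). Problèmes d'intersections et de points fixes en géométrie hamiltonienne. *Comment. Math. Helv.* **62,** 62–73.

[23] THÉRET, D. (1999). A complete proof of Viterbo's uniqueness theorem on generating functions. *Topology Appl.* **96,** 249–266.

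[24] VITERBO, C. (1992). Symplectic topology as the geometry of generating functions. *Math. Ann.* **292,** 685–710.
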